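# Sharp Convergence of Stochastic Forward–Backward Deconvolution: From $K^{-1/2}$ to $K^{-1+o(1)}$

Claude

*Autonomous unpublished manuscript*

## Abstract

Stochastic Forward–Backward Deconvolution (SFBD) trains a diffusion model on Gaussian-corrupted data by alternately denoising the data and refitting the model. Its existing guarantee bounds the error in the characteristic function after $K$ iterations by $O(K^{-1/2})$. We double this exponent. For every data density with bounded support, however rough, the unmodified algorithm attains error $K^{-1+o(1)}$ from every initialization at finite KL divergence. A lower bound matches both the exponent and the order of its $o(1)$ correction. For data with a Lipschitz score and arbitrary tails, pooling the denoised samples gives error $K^{-1}e^{O(\sqrt{\log K})}$ with explicit, dimension-free constants. We also show that no improvement of the exponent is possible without some condition on the data.

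## 1 Introduction

Diffusion models can reproduce their training examples, which is a problem when those examples are private or copyrighted. One response is to release only copies corrupted by Gaussian noise. The noisy distribution still determines the clean one, so training becomes a deconvolution problem.

Lu, Wu and Yu (2025) proposed SFBD for this task. A pretrained model denoises the corrupted samples and is refitted to its own outputs, and the cycle repeats. Their main result shows that the characteristic function of the best of the first $K$ iterates is within $O(K^{-1/2})$ of the truth. Every iteration trains a network, so this exponent governs the cost of the method.

The square root comes from applying Pinsker's inequality to an $O(1/K)$ bound on the KL divergence between noisy distributions. In this paper, we avoid that step. We express the error through the analytic continuation of the factor by which one iteration reweights the model. This factor approaches one much faster than Pinsker's inequality suggests.

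For densities with bounded support, we obtain the rate
$$
K^{-1}\exp\Big(O\Big(\frac{\log K}{\log\log K}\Big)\Big)
$$
for the same algorithm and error criterion (Thm 2). It also holds for the last iterate when the initialization has bounded support. In that setting the rate is sharp whenever the ratio of the data distribution to the initialization is not analytic (Thm 1). For unbounded data with a Lipschitz score, we prove an explicit $K^{-1+o(1)}$ bound for the pooled iterates (Thm 3). In both classes, accuracy $\varepsilon$ on a fixed range of frequencies takes $\varepsilon^{-1-o(1)}$ iterations, where the earlier bound requires order $\varepsilon^{-2}$.

## 2 Related Work

Lu, Lo and Yu (2026) extended the SFBD guarantee to a damped iteration with step size $\gamma$, obtaining the rate $(\gamma K)^{-1/2}$. Lu, Yu and Lo (2026) treated general corruptions and wrote the update in expectation-maximization (EM) form. Hosseintabar et al. (2025) proved a last-iterate $O(1/K)$ bound on the KL divergence between noisy distributions, which again gives $K^{-1/2}$ for characteristic functions. They, and Modi et al. (2026), also obtained geometric rates under contraction or reverse data-processing assumptions. We make neither assumption. Indeed, Gaussian noise erases rapid oscillations, which rules out a reverse data-processing inequality over general densities. To our knowledge, $K^{-1/2}$ is the best previous rate for the classes studied here.

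Outside generative modelling, the same update is the algorithm of Richardson (1972) and Lucy (1974). Its entropy inequalities, collected in Lem 1, are classical (Csiszár and Tusnády, 1984; see also Chae, Martin and Walker, 2017, and Aubin-Frankowski, Korba and Léger, 2022). Prop 2 exploits the familiar slowness of EM when mixture components nearly coincide (e.g., Dwivedi et al., 2020).

Several ideas in our proofs have precedents:

- In linear inverse problems, smooth functionals can be recovered faster than the full solution (Anderssen, 1986).
- Summing a descent inequality to find small gradients is a standard device (Nesterov, 2012).
- Telescoping a dual variable gives $1/K$ moment errors in herding (Welling, 2009) and $1/K$ constraint violations in dual subgradient methods (Nedić and Ozdaglar, 2009).
- Moment expansions are a common way to compare Gaussian mixtures (Wu and Yang, 2020).

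Our contribution is to carry such estimates through the ill-posed, nonlinear SFBD iteration at subpolynomial cost, and to prove a converse.

## 3 Preliminaries

### 3.1 The SFBD Recursion

Let $p=p_{\rm data}$ be a distribution on $\mathbb R^d$. The data are corrupted by a forward diffusion with variance $\sigma_t^2$, stopped at time $\zeta$. Write $\sigma=\sigma_\zeta$, let $h$ be the density of $\mathcal N(0,\sigma^2I)$, and put $q=p*h$.

We use the same idealization as Lu, Wu and Yu (2025): the noisy density $q$ is available exactly, and each denoiser update reaches its optimum. Let $p_k$ be the distribution of the denoised samples in iteration $k$ (their $p_0^{(k)}$), and put $q_k=p_k*h$. The backward SDE fitted to $p_k$ samples the posterior under the prior $p_k$. Starting it from $q$ gives
$$
p_{k+1}=G_k\,p_k,\qquad G_k=h*\frac{q}{q_k},\qquad k\ge1. \tag{1}
$$
Pretraining determines $p_1$. The *pooled distribution* $\bar p_K=\frac1K\sum_{k=1}^Kp_k$ is obtained by keeping the denoised samples from all iterations.

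Let $\Phi_\mu(u)=\int e^{iu\cdot x}\mu(dx)$. We measure errors by
$$
\varepsilon(\mu;U)=\sup_{\sigma|u|\le U}|\Phi_p(u)-\Phi_\mu(u)|,\qquad \varepsilon_k(U)=\varepsilon(p_k;U).
$$

### 3.2 The Existing Guarantee

Let $p_t^*=p*\mathcal N(0,\sigma_t^2I)$, let $s_{\phi_0}$ be the pretrained score, and set
$$
M_0=\tfrac12\int_0^\zeta \mathbb E_{p_t^*}\big|\nabla\log p_t^*-s_{\phi_0}(\cdot,t)\big|^2\,d\sigma_t^2 .
$$

**Proposition 1** (Lu, Wu and Yu, 2025, Prop 2). *The sequence $D_{\rm KL}(p\|p_k)$ is nonincreasing, and for all $u$ and $K$,*
$$
\min_{1\le k\le K}|\Phi_p(u)-\Phi_{p_k}(u)|\le e^{\sigma^2|u|^2/2}\sqrt{2M_0/K}.
$$

Their proof, which assumes enough regularity to apply Girsanov's theorem, also gives $D_{\rm KL}(p\|p_1)\le M_0$. Our standing assumptions are only (1) and
$$
D_{\rm KL}(p\|p_1)\le M<\infty .
$$
Thus $M=M_0$ is admissible in their setting.

### 3.3 Two Classes of Data Distributions

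Let $B_R$ be the closed ball of radius $R$ about the origin of $\mathbb R^d$.

**Assumption A.** The distribution $p$ is supported in $B_R$ and has a nonzero absolutely continuous part.

This covers every density on a pixel cube. The density may be discontinuous or unbounded, and it may vanish.

**Assumption B.** The distribution $p$ has a density $e^{V+W}$, where $V+\frac\beta2|x|^2$ is finite and convex on $\mathbb R^d$ and $0\le W\le b$, for some $\beta,b\ge0$.

With $b=0$, this covers every positive density with a $\beta$-Lipschitz score, including multimodal and heavy-tailed ones. It also covers the Gaussian smoothing of any distribution.

Rates under Assumption A involve
$$
N_K=\min\{n\ge1:\ n!\ge K\}\sim\frac{\log K}{\log\log K}.
$$
For every fixed $a>0$, we have $a^{N_K}=K^{o(1)}$.

## 4 Theoretical Limits of SFBD

We first ask how far Prop 1 could be improved. The proofs for this section and the next are in the appendices.

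In the following statement, the pretrained denoiser is optimal for a distribution $p_0$, so (1) holds from $k=0$. The condition $p\le2p_0$ makes $M=\log2$ admissible.

**Proposition 2.** *Let $\mathcal O_K=\{p_1,\dots,p_K,\bar p_K\}$.*

*(a) For each $K$, there are smooth, compactly supported densities $p\le2p_0$ such that, at $u=e_1/\sigma$,*
$$
|\Phi_p(u)-\Phi_\mu(u)|\ge\frac1{30\sqrt K}\qquad\text{for all }\mu\in\mathcal O_K .
$$

*(b) For each positive sequence $a_K\to0$, there is a single pair of smooth densities $p\le 2p_0$ such that $\min_{\mu\in\mathcal O_K}\varepsilon(\mu;1)\ge a_K/\sqrt K$ for infinitely many $K$.*

By (a), the constant in any faster rate must depend on the data distribution. By (b), some restriction such as Assumption A or B is needed even when that dependence is allowed.

A second limit applies within Assumption A.

**Theorem 1.** *Suppose that Assumption A holds and $p_1$ is supported in $B_R$. Suppose also that $dp/dp_1$ does not agree $p_1$-almost everywhere with a positive real-analytic function on a neighbourhood of $B_R$. There is $c>0$, depending only on $p,\sigma,R,M$, such that for every $U\ge1$,*
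$$
\min_{1\le k\le K}\varepsilon_k(U)\ge\frac{(cU)^{N_K}}{K}\qquad\text{for infinitely many }K .
$$

The hypothesis on the ratio holds, for example, whenever $p_1$ puts mass outside the support of $p$. When $U>1/c$, the theorem excludes even the rate $K^{-1}(\log K)^m$, for every $m$.

## 5 Faster Convergence of SFBD

Our main result attains the limit in Thm 1.

**Theorem 2.** *Under Assumption A, there is $C$, depending only on $p,\sigma,R,M$, such that for all $U\ge1$ and all $K$ with $N_K\ge CU^2$,*
$$
\min_{1\le k\le K}\varepsilon_k(U)\le\frac1K\sum_{k=1}^K\varepsilon_k(U)\le\frac{(CU)^{N_K}}{K}. \tag{2}
$$
*If $p_1$ is also supported in $B_R$, then the last iterate satisfies*
$$
\varepsilon_K(U)\le\frac{(CU)^{N_K}}{K}. \tag{3}
$$

Bound (2) also applies to $\bar p_K$, by the triangle inequality. In the setting of Thm 1, the two theorems together give
$$
\log U-O(1)\ \le\ \limsup_{K\to\infty}\frac{\log\big(K\varepsilon_K(U)\big)}{\log K/\log\log K}\ \le\ \log U+O(1),
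$$
uniformly in $U\ge1$.

The constant in Thm 2 depends on the dimension through $p$. Under Assumption B, pooling gives explicit constants in which the dimension does not appear.

**Theorem 3.** *Let $\bar M=M+\sqrt{2M}$. Under Assumption B, for every $K\ge1$ and $u\in\mathbb R^d$,*
$$
|\Phi_p(u)-\Phi_{\bar p_K}(u)|\le\frac{3e^b\bar M}{K}\exp\Big(\sigma|u|\sqrt{(1+\beta\sigma^2)\log K}\Big). \tag{4}
$$
*If $p=\nu*\mathcal N(0,\tau^2I)$ for some distribution $\nu$ and $\tau>0$, then also*
$$
|\Phi_p(u)-\Phi_{\bar p_K}(u)|\le\frac{3\bar M}{K}\exp\Big(\sigma^2|u|^2\Big(1+\frac{\sigma^2}{2\tau^2}\Big)\Big). \tag{5}
$$

The order $1/K$ in (5) is exact. Take $d=\sigma=1$, $p=\mathcal N(0,1)$ and $p_1=\mathcal N(1,1)$. Then $p_k=\mathcal N(2^{1-k},1)$, and the pooled error at $u=1$ is at least $e^{-1/2}\sin(1)/K$.

**Why the exponent doubles.** After iteration $K/2$, the KL divergence between the noisy distributions can fall by only $O(1/K)$ more. Each step lowers it by at least a constant times the squared distance moved. A typical later step therefore moves by $O(1/K)$, so $G_k-1$ is this small on a set of positive volume. Analyticity spreads the estimate to the complex points $x+i\sigma^2u$. The values there determine $\Phi_p(u)-\Phi_{p_k}(u)$ up to a quadratic remainder.

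**The role of pretraining.** Bounds (2), (4) and (5) depend on the pretrained model only through $M$. They require no smoothness, tail condition or bounded likelihood ratio for $p_1$.

**Damped updates.** The variant of Lu, Lo and Yu (2026) replaces $G_k$ in (1) by $1-\gamma+\gamma G_k$, with $0<\gamma\le1$. When $\gamma K\ge1$, Thm 3 holds for this variant with $\gamma K$ in place of $K$ on the right-hand sides (Appx C).

**Iterations versus samples.** Like Prop 1, these results count iterations with exact $q$ and exact training. They do not alter the logarithmic statistical rates of Gaussian deconvolution.

## 6 Conclusion

For densities with bounded support, the sharp convergence exponent of SFBD in the characteristic function is one. Pooling attains the same exponent for densities with a Lipschitz score, with dimension-free constants. For unrestricted densities, the exponent $1/2$ cannot be improved. We leave open the rate of individual iterates under Assumption B, and that of the last iterate under Assumption A when $p_1$ has unbounded support.

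## A Basic Estimates for the Recursion

All proofs take $\sigma=1$. The general case follows by replacing $x,u,R,\beta,\tau$ with $x/\sigma,\sigma u,R/\sigma,\beta\sigma^2,\tau/\sigma$. Enlarging the ball if necessary, we also take $R\ge1$. The variable $z$ ranges over $\mathbb C^d$, while $x,y,u,v$ are real. Write
$$
D_k=D_{\rm KL}(p\|p_k),\qquad L_k=D_{\rm KL}(q\|q_k),\qquad I_k=D_{\rm KL}(p_{k+1}\|p_k),
$$
$$
\rho_k=\frac q{q_k},\qquad g_k=G_k-1,\qquad \delta_k=\int|g_k|\,dp_k,\qquad X_k=\int\frac{(q-q_k)^2}{q_k}.
$$
Pinsker's inequality gives $\delta_k\le\sqrt{2I_k}$. We also use the standard bounds $\int(\sqrt{d\mu}-\sqrt{d\nu})^2\le D_{\rm KL}(\mu\|\nu)\le\chi^2(\mu\|\nu)$.

**Lemma 1** (classical). *We have $D_{k+1}+L_k\le D_k$ and $L_{k+1}+I_k\le L_k$. Consequently,*
$$
D_k\le M,\qquad \sum_kL_k\le M,\qquad L_k\le \frac Mk,\qquad \sum_{j\ge k}I_j\le L_k,\qquad \sum_kkI_k\le M .
$$

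*Proof.* Let $\pi=p(dx)h(y-x)dy$, $\pi_k=p_k(dx)h(y-x)dy$ and $\tilde\pi_k=\rho_k(y)\pi_k$. The marginals of $\tilde\pi_k$ are $p_{k+1}$ and $q$. The chain rule and data processing give
$$
D_k=D_{\rm KL}(\pi\|\pi_k)=L_k+D_{\rm KL}(\pi\|\tilde\pi_k)\ge L_k+D_{k+1},
$$
$$
L_k=D_{\rm KL}(\tilde\pi_k\|\pi_k)=I_k+D_{\rm KL}(\tilde\pi_k\|\pi_{k+1})\ge I_k+L_{k+1}.
$$
The consequences follow by summation, using $\sum_kkI_k=\sum_k\sum_{j\ge k}I_j$ for the last one. ∎

Taking Fourier transforms gives
$$
\Phi_p(u)-\Phi_{p_k}(u)=e^{|u|^2/2}\int e^{iu\cdot y}(q-q_k)\,dy. \tag{6}
$$

**Lemma 2.** *Let $\Lambda$ be measurable and bounded in modulus by $ae^{a|y|}$ for some $a$, with $\int q|\Lambda|<\infty$. Then $F=h*\Lambda$ extends to an entire function, $|F(x+iv)|\le e^{|v|^2/2}(h*|\Lambda|)(x)$, and*
$$
e^{|u|^2/2}\int e^{iu\cdot y}q\Lambda\,dy=\int e^{iu\cdot x}F(x+iu)\,p(dx). \tag{7}
$$

*Proof.* The integral $\int h(y-z)\Lambda(y)dy$ converges locally uniformly in $z$, so it is entire. The bound and (7) follow from
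$$
h(y-x-iv)=h(y-x)\,e^{iv\cdot(y-x)+|v|^2/2}
$$
and Fubini's theorem. ∎

**Lemma 3.** *Let $E\subset B_R$ have volume at least $v_0>0$. There is $C=C(d,R,v_0)$ such that every complex polynomial $P$ of degree at most $N$ satisfies*
$$
\sup_{|z|\le r}|P(z)|\le(Cr)^N\sup_E|P|\qquad\text{for all }r\ge1 .
$$

*Proof.* The Remez inequality of Brudnyi and Ganzburg (1973) states that
$$
\sup_B|P|\le\Big(\frac{4d\operatorname{vol}B}{\operatorname{vol}E}\Big)^N\sup_E|P|
$$
for a real polynomial of degree at most $N$, a convex body $B\subset\mathbb R^d$ and a measurable $E\subset B$ of positive volume. It extends to complex coefficients by considering $\operatorname{Re}(e^{i\theta}P)$. Take $B=B_R$.

By Bernstein's growth inequality, a univariate polynomial of degree at most $N$ that is bounded by $1$ on $[-a,a]$ is bounded by $(1+2/a)^N$ on the complex unit disc. Applying this in each coordinate with $a=d^{-1/2}$ proves the case $r=1$. The maximum principle for $\lambda\mapsto\lambda^NP(z/\lambda)$ supplies the factor $r^N$. ∎

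From now on, under Assumption A, $C\ge1$ denotes a constant that may change between lines and depends only on $p,R,M$.

**Lemma 4.** *Under Assumption A, the following hold for every $k$.*

*(i) The function $g_k$ is entire, and $|g_k(z)|\le C\sqrt{L_k}\,e^{2|z|^2}$.*

*(ii) For $r\ge R$ and integers $N\ge4e^4r^2$,*
$$
\sup_{|z|\le r}|g_k(z)|\le(Cr)^N\Big(\delta_k+\sqrt{L_k/N!}\Big).
$$

*(iii) For integers $N\ge1$, we have $X_k\le C^N(L_k+1/N!)$.*

*Proof.* Data processing gives $-\log p_k(B_R)\le D_k\le M$. Since $h(y-x)=h(y)e^{x\cdot y-|x|^2/2}$, it follows that
$$
q\le he^{R|y|},\qquad q_k\ge e^{-M-R^2/2}\,he^{-R|y|},\qquad \rho_k\le Ce^{2R|y|}. \tag{8}
$$
We also have
$$
(\rho_k-1)^2q_k=(1+\sqrt{\rho_k})^2(\sqrt q-\sqrt{q_k})^2. \tag{9}
$$

(i) By Lem 2, $g_k=h*(\rho_k-1)$ is entire. Equations (8) and (9) give $\int(\rho_k-1)^2he^{-3R|y|}\le CL_k$. Because $3R|y|\le|y|^2/4+9R^2$, this implies $\int(\rho_k-1)^2e^{-3|y|^2/4}\le CL_k$. By Cauchy–Schwarz,
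$$
|g_k(x+iv)|^2\le CL_k\,e^{|v|^2}\int e^{-|y-x|^2+3|y|^2/4}\,dy\le CL_k\,e^{|v|^2+3|x|^2}.
$$

(ii) Let $\alpha>0$ be the mass of the absolutely continuous part of $p$. Fix $t>1$ with $(M+\log2)/\log t\le\alpha/2$. By Markov's inequality, the set $S=\{x:|g_k(x)|>t\delta_k\}$ has $p_k(S)\le1/t$. Data processing gives $M\ge p(S)\log t-\log2$, so $p(S)\le\alpha/2$.

The absolutely continuous part of $p$ therefore gives mass at least $\alpha/2$ to $E=B_R\setminus S$. Hence $\operatorname{vol}E\ge v_0$ for some $v_0>0$ depending only on $p$.

Put $A=C\sqrt{L_k}$, with $C$ from (i). Cauchy's estimate on complex lines, at radius $\sqrt n$, bounds the degree-$n$ homogeneous part of $g_k$ by
$$
Ae^{2n}n^{-n/2}|z|^n\le A(e^2|z|)^n/\sqrt{n!}\qquad(n\ge1).
$$
For $|z|\le r$ and $n\ge N$, the right-hand side at least halves from one term to the next. The degree-$N$ Taylor polynomial $P$ of $g_k$ thus satisfies
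$$
|g_k(z)-P(z)|\le A(e^2|z|)^N/\sqrt{N!}\qquad(|z|\le r).
$$
In particular, $\sup_E|P|\le t\delta_k+A(e^2R)^N/\sqrt{N!}$. Apply Lem 3 to $P$ and add the remainder.

(iii) By (8) and (9), the region $\{|y|\le2N\}\cup\{\rho_k\le1\}$ contributes at most $Ce^{4RN}L_k$ to $X_k$. Elsewhere the integrand is at most $q\rho_k\le Che^{3R|y|}$, and
$$
\int_{|y|>2N}he^{3R|y|}\le e^{-N^2}\int he^{|y|^2/4+3R|y|}\le\frac C{N!}. \tag{10}
$$
This proves (iii). ∎

## B Proofs Related to the Theoretical Limits

We use the Gaussian integral
$$
\int\frac{h(y-x)h(y-x')}{h(y-x'')}\,dy=e^{(x-x'')\cdot(x'-x'')}. \tag{11}
$$

**Proof of Prop 2(a).** Put $\eta=1/(6\sqrt K)$. Let $p$ be a smooth density supported in $B_\eta\cap\{x_1\ge\eta/2\}$, and let $p_0(x)=\frac12(p(x)+p(-x))$. All iterates are supported in $B_\eta$.

Jensen's inequality gives $1/q_k(y)\le\int p_k(dx'')/h(y-x'')$. By (11), $G_k\le e^{4\eta^2}$ on $B_\eta$. Hence every $\mu\in\mathcal O_K$ satisfies $\mu\le e^{1/9}p_0$, and so $\mathrm{TV}(\mu,p_0)\le1-e^{-1/9}\le1/9$.

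Since $p_0$ is symmetric, $|\int\sin x_1\,d\mu|\le2\eta/9$. On the other hand, $\int\sin x_1\,dp\ge\sin(\eta/2)\ge0.49\eta$. The difference exceeds $\eta/5=1/(30\sqrt K)$. ∎

**Proof of Prop 2(b).** We place copies of the examples from (a) far apart.

Let $\mu^y$ be the posterior under the prior $\mu$ given the observation $y$. One iteration sends $\mu$ to $\int\mu^y\,(p*h)(y)\,dy$. For fixed $y$, the map $\mu\mapsto\mu^y$ is continuous in total variation, because $h$ is bounded and positive. By dominated convergence, each iterate is continuous in $(p,p_0)$ in total variation. The same then holds for
$$
\mathcal E_K(p,p_0)=\min_{\mu\in\mathcal O_K}\varepsilon(\mu;1).
$$

Fix a pair $(p',p_0')$, a weight $w\in(0,1)$ and an integer $K$. Let $(p'',p_0'')$ be the pair from (a) for this $K$. Write $\mu'\oplus_t\mu''$ for $(1-w)\mu'$ plus $w$ times the translate of $\mu''$ by $te_1$.

We claim that, as $t\to\infty$, the $k$th iterate for the pair $(p'\oplus_tp'',\,p_0'\oplus_tp_0'')$ is within $o(1)$ of $p_k'\oplus_tp_k''$ in total variation. This is clear for $k=0$. If it holds for $k$, then for each fixed $y$ the posterior at $y$ tends to $(p_k')^y$. Likewise, the posterior at $y+te_1$, translated back, tends to $(p_k'')^y$. Dominated convergence against $p'*h$ and $p''*h$ gives the claim for $k+1$.

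For each member of $\mathcal O_K$, the characteristic-function error is therefore
$$
(1-w)f_1(u)+we^{itu_1}f_2(u)+o(1),
$$
uniformly in $u$. Here $f_1,f_2$ are the corresponding errors for the two separate pairs. They are continuous and independent of $t$. The values of the displayed expression at $u=e_1$ and $u=(1-\pi/t)e_1$ are at distance $2w|f_2(e_1)|+o(1)$. Thus
$$
\liminf_{t\to\infty}\mathcal E_K(p'\oplus_tp'',\,p_0'\oplus_tp_0'')\ge\frac w{30\sqrt K}. \tag{12}
$$

Now start from any pair in (a). At stage $j\ge1$, suppose that $\mathcal E_{K_i}>a_{K_i}/\sqrt{K_i}$ for all $i<j$. Make the following choices in order.

1. Choose $w_j\le2^{-j}$ so small that these inequalities survive every perturbation of the pair by at most $w_j$ in total variation.
2. Choose $K_j$ larger than all earlier $K_i$, with $a_{K_j}<w_j/30$.
3. Using (12), add a component of weight $w_j$ at a distance $t\ge j$ large enough that $\mathcal E_{K_j}>a_{K_j}/\sqrt{K_j}$.

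The resulting pairs converge in total variation. The limiting densities are locally finite sums of smooth functions and satisfy $p\le2p_0$. By continuity, $\mathcal E_{K_j}\ge a_{K_j}/\sqrt{K_j}$ for every $j$. ∎

**Proof of Thm 1.** Let $c\in(0,1]$, to be chosen below. Suppose that for some $U\ge1$ and every large $K$, there is $k\le K$ with
$$
\varepsilon_k(U)\le(cU)^{N_K}/K. \tag{13}
$$
We show that $dp/dp_1$ must then be positive and analytic. The constants $C$ below do not depend on $c$ or $U$, although the threshold for "large $K$" may.

*Step 1: $L_K$ is small.* Let $N$ be the least integer with $N!\ge Kc^{-N_K}$. Since $(2n)!\ge n!\,n^n$, we have $N_K\le N\le2N_K$ for large $K$. Minimality gives $c^{N_K}/K\le N/N!$, so (13) implies $\varepsilon_k(U)\le(2U)^N/N!$.

Expand the entire function $f=\Phi_p-\Phi_{p_k}$ into homogeneous parts,
$$
f_n(z)=i^n\sum_{|\alpha|=n}\frac{m_\alpha z^\alpha}{\alpha!},\qquad m_\alpha=\int x^\alpha\,d(p-p_k),
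$$
and put $A_n=\sup_{|z|\le1}|f_n(z)|$. Both measures are supported in $B_R$, so $A_n\le2R^n/n!$.

Once $N\ge2RU$, the polynomial $\sum_{n\le N}f_n$ is bounded on the real ball $B_U$ by
$$
\varepsilon_k(U)+2(RU)^N/N!\le(CU)^N/N!.
$$
Rescale by $U$ and apply Lem 3 with $E=B_1$ and $r=1$. Cauchy's estimate then gives
$$
A_n\le C^NU^{N-n}/N!\qquad(n\le N).
$$
The sequence $n!\,U^{-2n}$ is log-convex and tends to infinity. For large $N$, its maximum over $0\le n\le N$ is therefore at $N$. Consequently,
$$
n!A_n^2\le C^N/N!\quad(n\le N),\qquad n!A_n^2\le4R^{2n}/n!\quad(n>N).
$$

Cauchy's estimate on the polydisc of radius $d^{-1/2}$ gives $|m_\alpha|/\alpha!\le d^{n/2}A_n$ for $|\alpha|=n$. There are at most $d^n$ such multi-indices, and each has $\alpha!\le n!$. Expanding the exponential in (11) with $x''=0$, we obtain for large $K$
$$
\int\frac{(q-q_k)^2}h=\sum_\alpha\frac{m_\alpha^2}{\alpha!}\le\sum_nd^{2n}n!A_n^2\le\frac{C^N}{N!}.
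$$

Here $|q-q_k|\le he^{R|y|}$. Split the integral $X_k$ at $|y|=2N$ and use (8) and (10):
$$
L_K\le L_k\le X_k\le Ce^{2RN}\int\frac{(q-q_k)^2}h+\frac C{N!}\le\frac{C^N}{N!}.
$$
Since $N\le2N_K$ and $N!\ge Kc^{-N_K}$, we conclude that $KL_K\le(Cc)^{N_K}$ for all large $K$.

*Step 2: the product of the updates converges.* Apply Lem 4(ii) with $r=2R$ and $N=N_K$. By Lem 1 and Cauchy–Schwarz,
$$
\sum_{k=K}^{2K-1}\sup_{|z|\le2R}|g_k(z)|\le C^{N_K}\sum_{k=K}^{2K-1}\Big(\sqrt{2I_k}+\sqrt{L_k/K}\Big)\le3C^{N_K}\sqrt{KL_K}.
$$
By Step 1, this is at most $(C\sqrt c)^{N_K}$. Choose $c$ so that $C\sqrt c\le1/2$. Because $N_K\ge\sqrt{\log K}$, these bounds are summable over $K=2^j$.

Hence $\prod_kG_k$ converges uniformly on $\{|z|\le2R\}$ to a function $\Gamma$ that is holomorphic in the interior. At real points, $\Gamma>0$, since every factor is positive and $\sum_k|g_k|<\infty$.

By (1), $p_k\to\Gamma p_1$ in total variation. Since $L_k\to0$, we have $(\Gamma p_1)*h=p*h$. Gaussian convolution is injective, so $p=\Gamma p_1$. This contradicts the hypothesis. ∎

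## C Proofs Related to the Convergence of SFBD

**Proof of Thm 2, bound (2).** Insert the identity
$$
q-q_k=q(\rho_k-1)-\frac{(q-q_k)^2}{q_k}
$$
into (6), and apply (7) with $\Lambda=\rho_k-1$. Since $R+U\le2RU$, this gives
$$
\varepsilon_k(U)\le\sup_{|z|\le2RU}|g_k(z)|+e^{U^2/2}X_k .
$$
Put $N=N_K$ and assume $N\ge16e^4R^2U^2$. Then $e^{U^2/2}\le e^N$ and $\sqrt{L_k/N!}\le L_k+1/K$. Parts (ii) and (iii) of Lem 4 yield
$$
\varepsilon_k(U)\le(CU)^N\Big(\delta_k+L_k+\frac1K\Big). \tag{14}
$$
By Lem 1, $\sum_kL_k\le M$ and
$$
\sum_{k\le K}\delta_k\le\Big(2\sum_{k\le K}kI_k\Big)^{1/2}\Big(\sum_{k\le K}\frac1k\Big)^{1/2}\le\sqrt{2M(1+\log K)}.
$$
As $\log K\le N^2$, the right-hand side is at most $C^N$. Summing (14) over $k\le K$ proves (2). ∎

**Proof of Thm 2, bound (3).** By (14) and $L_K\le M/K$, it suffices to prove $\delta_K\le C^{N_K}/K$. We show that the step size cannot grow quickly, so that a large final step would force many large earlier steps.

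All iterates are now supported in $B_R$. Put
$$
S_k=\int g_k^2\,dp_k,\qquad \kappa_k=\sup_{B_R}|g_k|.
$$
By Lem 4(i), $\kappa_k\le C/\sqrt k$. Enlarging the constant in the condition on $N_K$, we may assume $\kappa_k\le1$ for all $k\ge K/2$.

*Step 1: $S_{k+1}\le(1+\kappa_k)S_k$ for $k\ge K/2$.* Let $w=q_{k+1}/q_k-1$. Then $(g_kp_k)*h=wq_k$ and $\rho_k-\rho_{k+1}=\rho_{k+1}w$. Hence $f:=g_k-g_{k+1}$ equals $h*(\rho_{k+1}w)$, and
$$
\int g_kf\,dp_k=\int\rho_{k+1}w^2q_k\,dy=:Z .
$$
On $B_R$, Cauchy–Schwarz gives
$$
f^2\le G_{k+1}\cdot h*(\rho_{k+1}w^2)\le2\,h*(\rho_{k+1}w^2).
$$
Thus $\int f^2dp_k\le2Z$, and
$$
\int g_{k+1}^2\,dp_k=S_k-2Z+\int f^2dp_k\le S_k .
$$
The claim follows from $p_{k+1}\le(1+\kappa_k)p_k$.

*Step 2: comparison with earlier steps.* Let $s_k=\sqrt{S_k}+1/K$. For $K/2\le k\le K$, we have $\delta_k\le\sqrt{S_k}$ and $L_k\le2M/K$. Lem 4(ii) therefore gives $\kappa_k\le Qs_k$, where $Q=C^{N_K}\ge1$.

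By Step 1, $s_{k+1}\le s_k(1+Qs_k)$, so $1/s_k\le1/s_{k+1}+Q$. Iterating backward gives
$$
s_{K-j}\ge\frac1{1/s_K+Qj}\qquad(0\le j\le K/2). \tag{15}
$$
On the other hand, $G_k\le2$ on $B_R$ implies $S_k\le(1+\sqrt2)^2\int(\sqrt{G_k}-1)^2dp_k\le6I_k$. Lem 1 then gives $\sum_{K/2\le k\le K}s_k^2\le(24M+2)/K$. Combining this with (15),
$$
\frac{24M+2}K\ge\int_0^{K/2}\frac{dt}{(1/s_K+Qt)^2}=\frac{Ks_K^2}{2+QKs_K}.
$$
Thus $(Ks_K)^2\le(24M+2)(2+QKs_K)$, which implies $Ks_K\le CQ$. Since $\delta_K\le s_K$, the proof is complete. ∎

Under Assumption B, a weighted version of the three-lines theorem takes the place of the Remez inequality.

**Lemma 5.** *Suppose that Assumption B holds, and let $\Lambda,F$ be as in Lem 2. For $0<\theta\le1$,*
$$
\int|F(x+iu)|\,p(dx)\le e^b\Big(\int|F|\,dp\Big)^{1-\theta}\Big(\int q|\Lambda|\Big)^\theta\exp\Big(\frac{(1+\beta)|u|^2}{2\theta}-\frac{\beta|u|^2}2\Big).
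$$

*Proof.* Define
$$
J(t)=e^{\beta t^2|u|^2/2}\int e^{V(x)}|F(x+itu)|\,dx .
$$
By Lem 2, the inequality $e^V\le p$ and dominated convergence, $J$ is continuous and satisfies
$$
J(0)\le\int|F|\,dp,\qquad J(t)\le e^{(1+\beta)t^2|u|^2/2}\int q|\Lambda|. \tag{16}
$$
Fix $x$ and $a\in\mathbb R$. As a function of $\lambda=s+it$,
$$
\omega_x(\lambda)=\Big[V(x+su)+\tfrac\beta2s^2|u|^2\Big]+\Big[\tfrac\beta2(t^2-s^2)|u|^2+at\Big]+\log|F(x+\lambda u)|
$$
is the sum of a convex function, a harmonic function and the log-modulus of an entire function. Hence $e^{\omega_x}$ is subharmonic.

Translating $x$ shows that $\int e^{\omega_x(\lambda)}dx=e^{at}J(t)$. By Tonelli's theorem, this continuous function of $\lambda$ has the sub-mean-value property. It depends only on $t$, so it is convex in $t$. As this holds for every $a$, the function $J$ is log-convex. In particular,
$$
J(1)\le J(0)^{1-\theta}J(1/\theta)^\theta .
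$$
Now use (16) and $p\le e^be^V$. ∎

**Proof of Thm 3.** For distributions with $D=D_{\rm KL}(\mu\|\nu)<\infty$, the bound $\log t\le t-1$ and Pinsker's inequality give the standard estimates
$$
\int\Big(\log\frac{d\mu}{d\nu}\Big)_-d\mu\le\mathrm{TV}(\mu,\nu)\le\sqrt{D/2},\qquad \int\Big(\log\frac{d\mu}{d\nu}\Big)_+d\mu\le D+\sqrt{D/2}. \tag{17}
$$
Set $\Lambda=\sum_{k=1}^K\log\rho_k$ and $F=h*\Lambda$. Each of $q,q_k$ is bounded above and is at least a positive multiple of $e^{-|y|^2}$. Hence $\Lambda$ grows at most quadratically. By (17) and Lem 1,
$$
\int q|\Lambda|\le\sum_{k\le K}\big(L_k+\sqrt{2L_k}\big)\le M+\sqrt{2KM}\le\sqrt K\,\bar M. \tag{18}
$$

The smoothed function $F$ obeys a bound that does not grow with $K$. By Jensen's inequality and (1), $p$-almost everywhere,
$$
F\le\sum_{k\le K}\log G_k=\log\frac{dp}{dp_1}-\log\frac{dp}{dp_{K+1}} .
$$
Thus (17) gives $\int F_+\,dp\le\bar M$. Also $\int F\,dp=\sum_{k\le K}L_k\ge0$. Therefore
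$$
\int|F|\,dp\le2\bar M. \tag{19}
$$

The function $q\log\rho_k-(q-q_k)$ is nonnegative and has integral $L_k$. Summing (6) over $k$ and applying (7), we obtain
$$
K|\Phi_p(u)-\Phi_{\bar p_K}(u)|\le\Big|\int e^{iu\cdot x}F(x+iu)\,p(dx)\Big|+Me^{|u|^2/2}. \tag{20}
$$

To prove (4), put $a=\sqrt{1+\beta}\,|u|$ and $s=\sqrt{\log K}$. Lem 5 and (18)–(20) give, for $0<\theta\le1$,
$$
K|\Phi_p(u)-\Phi_{\bar p_K}(u)|\le3e^b\bar M\exp\Big(\frac{\theta s^2}2+\frac{a^2}{2\theta}-\frac{\beta|u|^2}2\Big).
$$
The last term of (20) has been absorbed, because the exponent is at least $|u|^2/2$.

If $0<a\le s$, choose $\theta=a/s$. The exponent is then at most $as$, which proves (4). If $a>s$, then $e^{as}\ge K$, and (4) follows from Pinsker's bound $|\Phi_p-\Phi_{p_k}|\le\sqrt{2D_k}\le\bar M$. The case $u=0$ is trivial.

To prove (5), let $\varphi$ be the density of $\mathcal N(0,\tau^2I)$. By Lem 2, $F(x+iv)$ grows at most quadratically in $x$ when $v$ is bounded. For each $m\in\mathbb R^d$, we may therefore shift the contour in the direction $u$:
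$$
\int\varphi(x-m)e^{iu\cdot x}F(x+iu)\,dx=e^{|u|^2}\int\varphi(x-m-iu)e^{iu\cdot x}F(x)\,dx .
$$
Use $|\varphi(x-m-iu)|=e^{|u|^2/(2\tau^2)}\varphi(x-m)$ and integrate against $\nu(dm)$. By (19), the first term on the right of (20) is at most $2\bar M e^{|u|^2+|u|^2/(2\tau^2)}$. This proves (5). ∎

*The damped iteration.* Concavity and Jensen's inequality give
$$
\log(1-\gamma+\gamma G_k)\ge\gamma\,h*\log\rho_k .
$$
Integrating against $p$ yields $D_{k+1}+\gamma L_k\le D_k$. Now take $\Lambda=\gamma\sum_{k\le K}\log\rho_k$ in the preceding proof. Bound (19) is unchanged. When $\gamma K\ge1$, (18) holds with final bound $\sqrt{\gamma K}\,\bar M$, and (20) holds with the factor $\gamma K$ on its left-hand side. The rest of the proof applies with $s=\sqrt{\log(\gamma K)}$.
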